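\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Self-sustained waves and chaos from the synchrony-induced modes of a neural field with symmetric instantaneous coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exact neural field model for a ring of quadratic integrate-and-fire neurons with Lorentzian heterogeneity and instantaneous, symmetric coupling. If no Fourier coefficient of the connectivity is positive, the model has a single stationary state, all its oscillation modes are damped, and the corresponding traditional rate model converges from every initial condition. We prove that the damped modes can nevertheless sustain one another. For an open set of values of the first two harmonics of the connectivity, near a 1:2 resonance, there is an exponentially stable traveling wave for every sufficiently weak heterogeneity. Its amplitude is small, but does not vanish with the heterogeneity. The same resonance gives a stable limit cycle in two identical, mutually inhibitory populations. We then prove that every smooth flow on a closed manifold occurs in the spatial power spectrum of the firing rate, on an attracting invariant manifold. This holds for a suitable connectivity and weak heterogeneity, up to a rescaling of time and an arbitrarily small $C^1$ error that may depend on the phases of the modes. In particular, the model has robustly chaotic attractors. In all these results the connectivity can be purely inhibitory, and the asynchronous state remains stable.
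\end{abstract}

\maketitle

\section{Introduction}

Traditional neural field models (NFMs) describe a cortical network by its local firing rate~\cite{WC73,Ama77}. When the connections are symmetric and act without delay, these models have a Lyapunov function~\cite{CG83,Hop84}. They can store stationary patterns, but they cannot maintain a rhythm.

For quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity, the Ott--Antonsen theory~\cite{OA08} provides exact macroscopic equations~\cite{MPR15,Lai14}. Esnaola-Acebes, Roxin, Avitabile and Montbri\'o~\cite{ERAM17} analyzed the resulting field on a ring (QIF-NFM), and found that spike synchrony gives it a family of oscillation modes, like those of a string. Each frequency is set by one Fourier coefficient of the connectivity, whereas the damping is common to all modes. They found damped modes around stable bumps as well. This raises a basic question: with symmetric and instantaneous coupling, does synchrony only shape the transients, or can it change the long-term behavior of the network?

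As far as we know, the sustained oscillations reported for these exact models all use some further ingredient. Examples are synaptic kinetics~\cite{DRM17,BAC19}, delays~\cite{PM16,OL26}, gap junctions~\cite{OL24}, pulses of finite width~\cite{JHM21,Pie24}, and external forcing or nonsymmetric excitatory--inhibitory loops~\cite{SA20}. Gaussian noise, which takes the network outside the exact reduction, also produces oscillations~\cite{FHT24}. A single population coupled by $\delta$ pulses cannot oscillate~\cite{Pie24}. Oscillations have been reported to be absent for two symmetrically coupled populations too, because the Hopf bifurcations disappear as the pulses become narrow~\cite{JHM21}.

Here we prove that no further ingredient is needed. We work with the equations of Ref.~\cite{ERAM17}, for weak heterogeneity and for connectivities that bring pairs of modes close to a 1:2 resonance. Two harmonics suffice for a stable traveling wave (Theorem~\ref{th:wave}), and two identical populations suffice for a stable limit cycle (Theorem~\ref{th:two}). With more harmonics, the mode intensities can be made to follow any smooth flow on a closed manifold, up to a small error (Theorem~\ref{th:univ}). These attractors coexist with a unique stationary state, which is stable, so that linear stability analysis does not detect them.

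The mechanism is an explosive resonant interaction, saturated by a nonlinear frequency shift. Both notions are classical for waves in plasmas and fluids~\cite{WW77,Cra85}. The strategy of realizing prescribed vector fields on invariant manifolds goes back to Pol\'a\v{c}ik~\cite{Pol91} and Vakulenko~\cite{Vak00}, and rate networks with \emph{nonsymmetric} weights are well known to approximate arbitrary dynamics~\cite{FN93}. The point here is that synchrony generates the necessary nonsymmetric interactions from a symmetric, translation-invariant connectivity.

\section{Synchrony-induced modes of the QIF neural field}

The QIF-NFM for the firing rate $R(\phi,t)>0$ and the mean membrane potential $V(\phi,t)$, with $\phi\in\T=\mathbb R/2\pi\mathbb Z$, is~\cite{ERAM17}
\begin{equation}
\tau\partial_tR=\frac{\Delta}{\pi\tau}+2RV,\qquad
\tau\partial_tV=V^2+\bar\eta-(\pi\tau R)^2+\tau J*R .
\label{nfm}
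\end{equation}
Here $\bar\eta$ and $\Delta>0$ are the center and half-width of the distribution of input currents, and
\[
(J*R)(\phi)=\frac1{2\pi}\int_\T J(\phi-\phi')R(\phi')\,d\phi',\qquad J(\phi)=J_0+2\sum_{K\ge1}J_K\cos K\phi .
\]
We take $J$ to be a trigonometric polynomial with $J_K\le0$ for all $K$. The kernel is called \emph{balanced} if $J_0=0$, and \emph{purely inhibitory} if $J(\phi)<0$ for all $\phi$.

Let $(R_*,V_*)$ be the spatially homogeneous state (SHS). We fix $\tau$ and $R_*$, and use as parameters
\begin{equation}
\gamma=\frac{\Delta}{2\pi^2\tau^2R_*^2}>0,\qquad
\omega_K=\sqrt{1-\frac{J_K}{2\pi^2\tau R_*}}\ \ge1 .
\label{par}
\end{equation}
Any such values are attained, with $\bar\eta=\pi^2\tau^2R_*^2(1-\gamma^2)-\tau J_0R_*$ and $V_*=-\pi\tau R_*\gamma$. Put $R=R_*(1+a)$ and $V=V_*+\pi\tau R_*b$, and measure time in units of $(2\pi R_*)^{-1}$. Then Eqs.~\eqref{nfm} become exactly
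\begin{equation}
\dot a=-\gamma a+b+ab,\qquad
\dot b=-\gamma b-\omega^2a+\tfrac12(b^2-a^2),
\label{ab}
\end{equation}
where $\omega$ is the operator that multiplies $e^{ik\phi}$ by $\omega_{|k|}$. The eigenvalues of the SHS are $-\gamma\pm i\omega_K$, which is the main formula of Ref.~\cite{ERAM17}. We regard Eqs.~\eqref{ab} as an ordinary differential equation on the Sobolev algebra $H^1(\T)$, and stability always refers to this norm. The Fourier coefficients of $a$ are written $\hat a_k$.

The stationary states of Eqs.~\eqref{nfm} solve $R=\Phi(\bar\eta+\tau J*R)$, with the increasing function $\Phi(I)=(I+\sqrt{I^2+\Delta^2})^{1/2}/(\sqrt2\pi\tau)$. The traditional NFM for the same network is therefore
\begin{equation}
\dot R=-R+\Phi(\bar\eta+\tau J*R).
\label{rate}
\end{equation}
The following elementary facts show why one might expect all oscillations to decay.

\begin{proposition}\label{prop}
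Every solution of Eq.~\eqref{rate} converges uniformly to $R_*$. The SHS is the only stationary state of Eqs.~\eqref{nfm}, and it is exponentially stable. Every nonstationary time-periodic solution of Eqs.~\eqref{ab} with $a>-1$ satisfies $\dot a>2\gamma$ somewhere.
\end{proposition}

\begin{proof}
Let $f=R-R_*$ and $P=-\int f\,(J*f)\,d\phi\ge0$. Since $\Phi$ is increasing, Eq.~\eqref{rate} gives $\dot P\le-2P$. Hence $J*f\to0$ uniformly, and then $f\to0$. This also proves uniqueness of the stationary state. Its stability follows from the eigenvalues above.

For the last claim, put $\rho=1+a$ and eliminate $b$ from Eqs.~\eqref{ab}:
\[
\frac{\ddot\rho}{\rho}-\frac{3\dot\rho^2}{2\rho^2}+\frac{2\gamma\dot\rho}{\rho^2}-\frac{\gamma^2}{2\rho^2}+\frac{\rho^2-1+\gamma^2}{2}+(\omega^2-1)a=0 .
\]
Multiplying by $\dot\rho$ and using the symmetry of $\omega^2$, we obtain
\begin{equation}
\frac{d}{dt}\int_\T\Big[\frac{\dot\rho^2+\gamma^2}{2\rho}+\frac{\rho^3}{6}-\frac{1-\gamma^2}{2}\rho+\frac12a(\omega^2-1)a\Big]d\phi
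=-\int_\T\frac{\dot\rho^2}{\rho^2}\,(2\gamma-\dot\rho)\,d\phi .
\label{energy}
\end{equation}
If a periodic solution has $\dot\rho\le2\gamma$ everywhere, integration over a period shows that $\dot\rho$ takes only the values $0$ and $2\gamma$. By continuity and periodicity, $\dot\rho\equiv0$.
\end{proof}

Thus the energy in Eq.~\eqref{energy} decreases near a stationary state. It can be replenished only by sufficiently fast rises of the firing rate. We now show that the network can generate such rises by itself.

\section{Self-sustained modes of oscillation}

A compact invariant $C^1$ manifold $W$ without boundary is \emph{normally attracting} if there are rates $\beta>\beta'\ge0$ and a constant $C$ with the following property. For $t\ge0$, the linearized flow at time $t$ has norm at most $Ce^{-\beta t}$ modulo the tangent bundle $TW$, and the linearized flow at time $-t$ has norm at most $Ce^{\beta't}$ on $TW$. We call $\beta'$ the tangential rate. Such a manifold attracts a neighborhood exponentially. It also persists under small changes of $\Delta$, $\bar\eta$ and $J\in L^1(\T)$ (Appendix C).

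\subsection{Amplitude equations near a 1:2 resonance}

By Eq.~\eqref{par}, the frequencies of the modes can be chosen independently. Fix an integer $M\ge1$, a number $\alpha>0$ and real numbers $d_1,\dots,d_M$. Let $k_j=10^{j-1}$ and $\alpha_j=\alpha k_j$. For small $\eps>0$ and $0<g\le1$, set
\begin{equation}
\gamma=g\eps^2,\quad
\omega_{k_j}=1+\alpha_j\eps,\quad
\omega_{2k_j}=2\omega_{k_j}+d_j\eps^2,\quad
\omega_0=\Omega_0,\quad
\omega_{k_j+2k_l}=\Omega_{jl},
\label{family}
\end{equation}
for $1\le j,l\le M$. All other $\omega_K$ equal $1$, that is, $J_K=0$. The constants $\Omega_0,\Omega_{jl}\ge1$ are required to be \emph{nonresonant}: those that differ from $1$ form, together with $1$, a rationally independent family.

We look for solutions in which, to leading order in each mode,
\[
a\simeq\sum_{j=1}^M\big(\eps^{3/2}A_je^{ik_j\phi}+\eps B_je^{2ik_j\phi}\big)+\text{c.c.}
\]
Lemma~\ref{lem:nf} in Appendix A shows that, apart from a fast rotation of the phases and an error $O(\eps^{1/2})$, the amplitudes obey
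\begin{equation}
A_j'=\Big(-g+i\sum_l\kappa^A_{jl}|B_l|^2\Big)A_j-i\alpha_j\bar A_jB_j,\qquad
B_j'=\Big(-g+id_j+i\sum_l\kappa^B_{jl}|B_l|^2\Big)B_j+\tfrac{3i}{4}A_j^2 .
\label{amp}
\end{equation}
The prime denotes the derivative in the slow time $s=\eps^2t$, and
\begin{equation}
\kappa^A_{jl}=3-\frac{24}{9-\Omega_{jl}^2}+\frac3{\Omega_0^2},\qquad
\kappa^B_{jj}=-\frac{21}{40}+\frac{15}{4\Omega_0^2},\qquad
\kappa^B_{jl}=\frac{27}{10}+\frac{15}{4\Omega_0^2}\quad(j\ne l).
\label{kerr}
\end{equation}
Introduce $x_j=\alpha_j|B_j|$, $y_j=\frac34\alpha_j|A_j|^2$, $\theta_j=2\arg A_j-\arg B_j+\pi/2$ and $\psi_j=\arg A_j$. Then
\begin{equation}
x_j'=-gx_j+y_j\cos\theta_j,\qquad
y_j'=2y_j(-g+x_j\cos\theta_j),\qquad
\theta_j'=I_j-(2x_j+y_j/x_j)\sin\theta_j,
\label{polar}
\end{equation}
and $\psi_j'$ is a function of $x$ and $\theta$ only. Here
\begin{equation}
I_j=\sum_lN_{jl}x_l^2-d_j,\qquad N_{jl}=\frac{2\kappa^A_{jl}-\kappa^B_{jl}}{\alpha_l^2}.
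\label{N}
\end{equation}
When $\cos\theta_j>0$, the interaction feeds \emph{both} modes of the pair. This is the explosive character of the resonance, and it is due to $\alpha_j>0$, that is, to $J_{k_j}<0$. Moreover $(y_j-x_j^2)'=-2g(y_j-x_j^2)$, and on the attracting set $y_j=x_j^2$ we are left with
\begin{equation}
x_j'=-gx_j+x_j^2\cos\theta_j,\qquad \theta_j'=I_j-3x_j\sin\theta_j .
\label{units}
\end{equation}

For a single pair, with $I=Nx^2-d$, the equilibria of Eqs.~\eqref{units} with $x>0$ are given by
\begin{equation}
x\cos\theta=g,\qquad x\sin\theta=p,\qquad N(g^2+p^2)-d=3p .
\label{eq}
\end{equation}
The Jacobian there is
\begin{equation}
\begin{pmatrix}g&-xp\\2Nx-3p/x&-3g\end{pmatrix},\qquad\text{with trace }-2g\text{ and determinant }x^2(2Np-3).
\label{jac}
\end{equation}
So the frequency shift $N$ saturates the growth at a stable equilibrium whenever $2Np>3$.

\subsection{Stable traveling waves}

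Take $M=\alpha=\Omega_{11}=1$. The kernel is then $J_0+2J_1\cos\phi+2J_2\cos2\phi$, and Eqs.~(\ref{kerr},\ref{N}) give
\[
N=\frac{21}{40}+\frac{9}{4\Omega_0^2}\in(0,3).
\]

\begin{theorem}\label{th:wave}
Let $\Omega_0$ be $1$ or an irrational number larger than $1$, and let $d_*>3$. There is $\eps_0>0$ such that the following holds. Suppose that $J_K=0$ for $K\ge3$, and that
\[
\omega_0=\Omega_0,\qquad\omega_1=1+\eps,\qquad\omega_2=2\omega_1+d\eps^2,\qquad0<\eps<\eps_0,\quad3\le d\le d_* .
\]
Then, for every $\gamma\in(0,\eps^2]$, Eqs.~\eqref{ab} have a traveling wave $(a,b)(\phi+ct)$ whose translates form a normally attracting circle. It satisfies
\[
c=1+\eps+O(\eps^2),\qquad|\hat a_2|=\eps x+O(\eps^{3/2}),\qquad|\hat a_1|=\tfrac2{\sqrt3}\,\eps^{3/2}x+O(\eps^2),
\]
where $x=\sqrt{g^2+p^2}>1$, $g=\gamma/\eps^2$ and $p=\big(3+\sqrt{9+4N(d-Ng^2)}\big)/(2N)$.

In the moving frame, the spectrum of the wave consists of a simple eigenvalue $0$, one eigenvalue $-2\gamma(1+O(\eps^{1/2}))$, and eigenvalues with real part $-\gamma(1+O(\eps^{1/2}))$. All error terms are uniform in $\gamma$ and $d$.
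\end{theorem}

The proof is in Appendix B. The kernel is balanced if $\Omega_0=1$. It is purely inhibitory if $\Omega_0^2>7$ and $\eps$ is small. Note that the admissible pairs $(J_1,J_2)$ contain an open set that does not shrink as $\Delta\to0$. The resonance therefore need not be tuned to within the linewidth $\gamma$ of the modes, and the amplitude of the wave stays bounded away from zero as the neurons become identical.

\subsection{Two identical populations}

Replace the ring by the two points $\phi=0,\pi$, with $(J*R)(\phi)=J_sR(\phi)+J_cR(\phi+\pi)$. Equations~\eqref{nfm} then describe two identical populations of the type derived in Ref.~\cite{MPR15}, with self-coupling $J_s$ and cross-coupling $J_c$. The in-phase and antiphase modes have $J_0=J_s+J_c$ and $J_1=J_s-J_c$. Proposition~\ref{prop} holds with the same proof.

\begin{theorem}\label{th:two}
Let $\gamma=\eps^2$, $\omega_1=1+\eps$ and $\omega_0=2\omega_1+3\eps^2$. For all sufficiently small $\eps>0$, both $J_s$ and $J_c$ are negative, and the two populations have an exponentially stable limit cycle. It coexists with their unique, stable equilibrium.
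\end{theorem}

The proof is in Appendix C. Thus the disappearance of the Hopf bifurcations for $\delta$ pulses~\cite{JHM21} does not imply the disappearance of oscillations.

\subsection{Arbitrary dynamics and chaos}

The matrix $N_{jl}$ in Eq.~\eqref{N} need not be symmetric. Its entry $N_{jl}$ is controlled by the Fourier coefficient of wavenumber $k_j+2k_l$, and $N_{lj}$ by the different wavenumber $k_l+2k_j$. The resonant pairs therefore form a network of their own, Eqs.~\eqref{units}, whose weights we can choose almost freely.

\begin{theorem}\label{th:univ}
Let $F$ be a smooth vector field on a closed connected manifold $\cM\subset\mathbb R^n$, and let $\delta>0$. There are $M\ge n$, $\mu>0$ and constants in Eq.~\eqref{family}, with $g=1$, such that the following holds for all sufficiently small $\eps$. Equations~\eqref{ab} have a normally attracting manifold with $C^1$ coordinates $(X,\psi)\in\cM\times\T^M$, in which
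\begin{equation}
\dot X=\mu\gamma\,\big[F(X)+e(X,\psi)\big],\qquad\|e\|_{C^1}<\delta .
\label{real}
\end{equation}
On this manifold, $X$ can be read from the power spectrum of the firing rate:
\begin{equation}
\Big|X_i-\frac1\mu\Big(\frac{\alpha_i^2|\hat a_{2k_i}|^2}{\gamma}-2\Big)\Big|<\delta,\qquad i=1,\dots,n .
\label{read}
\end{equation}
The kernel can be chosen either balanced or purely inhibitory.
\end{theorem}

\begin{corollary}\label{cor}
There is a nonempty open set of parameters $(\Delta,\bar\eta,J)$ for which Eqs.~\eqref{nfm} have a normally attracting manifold with positive topological entropy, on which every orbit has a positive Lyapunov exponent. This set contains balanced kernels and purely inhibitory kernels with all $J_K\le0$.
\end{corollary}

Both statements are proved in Appendix D. For the same kernels with $J_K\le0$, every solution of the traditional model~\eqref{rate} converges to the SHS.

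\subsection{Separate excitatory and inhibitory populations}

In Ref.~\cite{ERAM17}, Eqs.~\eqref{nfm} arise from a model with two fields $(R^e,V^e)$ and $(R^i,V^i)$, which receive the same input $J^e*R^e-J^i*R^i$. They describe its invariant subspace $R^e=R^i$, $V^e=V^i$, with $J=J^e-J^i$. The manifolds of Theorems~\ref{th:wave} and~\ref{th:univ} are normally attracting in this larger model too, for any splitting of $J$.

To see this, put $\rho=1+a$ and $v=b-\gamma$, and let $Z$ be the difference between the values of $\rho+iv$ in the two populations. The common input cancels, so the linearized equation is $\dot Z=(v-i\rho)Z$ at each point of the ring. Since $v=(\dot\rho-\gamma)/\rho$,
\[
Z(t)=Z(0)\,\frac{\rho(t)}{\rho(0)}\exp\Big(-\int_0^t\big(\gamma/\rho+i\rho\big)\,dt'\Big).
\]
On our manifolds $\rho$ is close to $1$ in $H^1$. Hence $\|Z(t)\|_{H^1}\le C(1+t)e^{-3\gamma t/4}\|Z(0)\|_{H^1}$. This suffices, because the tangential rates found in Appendices B and C are smaller than $\gamma/2$.

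\section{Conclusions}

The synchrony-induced modes of Ref.~\cite{ERAM17} are not always transient. In a weakly heterogeneous network with symmetric, instantaneous inhibition, resonant modes can overcome the desynchronization that damps each of them separately. As a result, the QIF-NFM has no general counterpart of the convergence theorem for symmetric rate models, and its attractors can approximate any smooth flow on a closed manifold.

Our results concern the mean-field equations for Lorentzian heterogeneity, and attractors of small amplitude. We have not estimated $\eps_0$ or the size of the basins, and we make no claim about finite networks. It would be interesting to continue the waves of Theorem~\ref{th:wave} numerically to larger $\Delta$, and to find the level of heterogeneity, if there is one, above which every solution converges for a given kernel.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
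\section*{Appendix A: Derivation of the amplitude equations}

Let $z=\frac12(a-i\omega^{-1}b)\in\mathcal H=H^1(\T;\mathbb C)$, so that $a=z+\bar z$ and $b=i\omega(z-\bar z)$. We use the following notation.
\begin{itemize}
\item $E\subset\mathcal H$ is the space of functions $\sum_j(A_je^{ik_j\phi}+B_je^{2ik_j\phi})$, and $E^\perp$ is its orthogonal complement.
\item $\Pi_B$ is the projection onto the wavenumbers $\pm2k_1,\dots,\pm2k_M$.
\item $\Lambda=\Lambda_0+\eps\Lambda_1$ is the operator $\omega$ of Eq.~\eqref{family} without the terms $d_j\eps^2$.
\item $\mathcal K$ is the closure of the group $\{e^{i(t_0\Lambda_0+t_1\Lambda_1)}\}$. It consists of isometries, and it is compact in the operator norm, since $\Lambda_0$ and $\Lambda_1$ have finitely many eigenvalues. Its elements act on $E$ by rotations $(A_j,B_j)\mapsto(e^{i\chi_j}A_j,e^{2i\chi_j}B_j)$.
\item $\cR$ conjugates each Fourier coefficient: $(\cR u)(\phi)=\overline{u(-\phi)}$.
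\end{itemize}

\begin{lemma}\label{lem:nf}
Fix a ball of $\mathcal H$. For small $\eps$ there is a smooth change of variables on this ball,
\begin{equation}
z=\eps\Pi_Bu+\eps^{3/2}(1-\Pi_B)u+O(\eps^2),
\label{change}
\end{equation}
which is independent of $g$, commutes with translations, and turns Eqs.~(\ref{ab},\ref{family}) into
\begin{equation}
u'=i\eps^{-2}\Lambda u+G(u,g)+r_\eps(u,g).
\label{nf}
\end{equation}
The remainder $r_\eps$ and each of its derivatives in $(u,g)$ are $O(\eps^{1/2})$, uniformly for $g\in[0,1]$ and bounded $d_j$. Moreover:
\begin{enumerate}
\item[(i)] $G$ and $r_\eps$ commute with translations, and they anticommute with $\cR$ when $g=0$.
\item[(ii)] $G$ is a polynomial map, independent of $\eps$, that commutes with $\mathcal K$.
\item[(iii)] $E$ is invariant under $u'=G(u,g)$, and the restriction to $E$ is Eqs.~(\ref{amp},\ref{kerr}).
\item[(iv)] At each point of $E$, the derivative $D_uG$ acts on $E^\perp$ as a Fourier multiplier whose symbol has real part $-g$.
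\end{enumerate}
\end{lemma}

\subsection*{Normal form}

Split $\mathbb Z$ into finitely many classes: one class $\{\pm k\}$ for each $k\in\{0,k_j,2k_j,k_j+2k_l\}$, and one class for all remaining integers. An index $m$ consists of a class and a sign. Let $\Pi_m$ be the projection onto the class. Put $(z_m,\nu_m)=(\Pi_mz,\omega)$ for the sign $+$ and $(z_m,\nu_m)=(\Pi_m\bar z,-\omega)$ for the sign $-$, where $\omega$ is the frequency of the class. Then $a=\sum z_m$ and $b=\sum i\nu_mz_m$, and Eqs.~\eqref{ab} read
\begin{equation}
\dot z_m=(-\gamma+i\nu_m)z_m+Q_m(z),\qquad
Q_m(z)=i\sum_{m',m''}\Gamma(\nu_m;\nu_{m'},\nu_{m''})\,\Pi_m(z_{m'}z_{m''}),
\end{equation}
with
\begin{equation}
\Gamma(\nu;\nu',\nu'')=\frac{1+\nu'\nu''+\nu(\nu'+\nu'')}{4\nu}.
\label{Gamma}
\end{equation}
A \emph{monomial} is an expression built from the components $z_m$ by products and projections. Monomials are bounded multilinear maps on $H^1$, and there are finitely many of each degree. The usual normal form computations therefore apply without small divisors.

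Write $\nu_m=\nu_m^{(0)}+\eps\nu_m^{(1)}+\eps^2\nu_m^{(2)}$. A monomial in the equation for $z_m$ is \emph{resonant} if the values $\nu^{(0)}$ of its factors add up to $\nu_m^{(0)}$. It is \emph{doubly resonant} if the same holds for $\nu^{(1)}$ as well. A component is of type B if its class is some $\{\pm2k_j\}$, and of type Y otherwise. Thus $\nu^{(0)}=\pm2$ for type B, while $\nu^{(0)}$ is $\pm1$ or irrational for type Y.

By nonresonance of the $\Omega$'s, the resonant part $Q_r$ of $Q$ comes only from $2=1+1$ and $1=2-1$, up to an overall sign. We denote these interactions by YY$\to$B and BY$\to$Y. The coefficient of the first is $\Gamma(2;1,1)+O(\eps)=\frac34+O(\eps)$. The coefficient of the second is only $O(\eps)$, because $\Gamma(1;2,-1)=0$.

\emph{Step 1.} Substitute $z=w+h(w)$, where
\[
h_m(w)=\sum_{\text{nonresonant}}\frac{\Gamma(\nu_m;\nu_{m'},\nu_{m''})}{\nu_{m'}+\nu_{m''}-\nu_m}\,\Pi_m(w_{m'}w_{m''}).
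\]
This gives
\[
\dot w=(-\gamma+i\nu)w+Q_r(w)+\big[DQ(w)h(w)-Dh(w)Q_r(w)\big]+O(\|w\|^4+\gamma\|w\|^2).
\]
A cubic substitution of the same kind removes the nonresonant monomials in the bracket. It changes neither the resonant monomials nor the form of the remainder. The remainder is analytic on a ball that does not depend on $\eps$, with uniform bounds.

\emph{Step 2.} Put $w_m=\eps u_m$ for type B and $w_m=\eps^{3/2}u_m$ for type Y, and let $s=\eps^2t$. The two kinds of equations are divided by $\eps^3$ and $\eps^{7/2}$, respectively. The remainder and its derivatives become $O(\eps^{1/2})$, and both quadratic interactions become $O(1)$.

The only cubic interaction that could become large is BBB$\to$Y. It is nonresonant, so it was removed in Step 1. The interactions BBB$\to$B and BBY$\to$Y become $O(1)$, and all others are $O(\eps^{1/2})$. The term $Dh\,Q_r$ does not contribute in the limit, since each of its monomials has two factors of type Y or a coefficient $O(\eps)$. Hence
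\[
u'=i\eps^{-2}\Lambda u+G_1(u,g)+O(\eps^{1/2}),
\]
where $G_1$ is independent of $\eps$ and contains only resonant monomials.

\emph{Step 3.} Take each term of $G_1$ that is not doubly resonant, and divide it by $i(\sum\nu^{(1)}-\nu^{(1)}_m)$, where the sum runs over its factors. Let $h_1$ be the sum of the results. The map $h_1$ commutes with $e^{it\Lambda_0}$. Therefore the substitution $u\mapsto u+\eps h_1(u)$ removes exactly these terms, with an error $O(\eps)$.

This proves Eqs.~(\ref{change},\ref{nf}) and (ii), with $G$ the doubly resonant part of $G_1$. All the monomials that we removed have imaginary coefficients independent of $g$. So the substitutions have real coefficients, and commute with $\cR$ and with translations. Property (i) is then inherited from the original equation.

\subsection*{Structure of the resonant terms}

We use repeatedly that $\sum n_jk_j=0$, with integers $|n_j|\le9$, forces all $n_j=0$. Denote the components of $u$ in the classes $\{\pm k_j\}$ and $\{\pm2k_j\}$ by
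\[
\mathsf A_j=A_je^{ik_j\phi}+A_j^-e^{-ik_j\phi},\qquad\mathsf B_j=B_je^{2ik_j\phi}+B_j^-e^{-2ik_j\phi}.
\]
Their frequencies $(\nu^{(0)},\nu^{(1)})$ are $(1,\alpha k_j)$ and $(2,2\alpha k_j)$. All other components $\mathsf C$ of $u$ have $\nu^{(1)}=0$. The nonlinear terms of $G$ therefore have the following factors:
\[
\mathsf B_j\bar{\mathsf A}_j,\ \ \mathsf B_l\bar{\mathsf B}_l\mathsf A_j\ \to\ \mathsf A_j;\qquad
\mathsf A_j\mathsf A_j,\ \ \mathsf B_l\bar{\mathsf B}_l\mathsf B_j\ \to\ \mathsf B_j;\qquad
\mathsf B_l\bar{\mathsf B}_l\mathsf C\ \to\ \mathsf C' .
\]
Wavenumbers add in each monomial. So the quadratic terms couple $A_j$ only with $B_j$, and $A_j^-$ only with $B_j^-$.

The factors $\mathsf B_l\bar{\mathsf B}_l$ shift the wavenumber by $0$ or $\pm4k_l$, and a nonzero shift involves $B_l^-$. A nonzero shift cannot connect $k_j$ with $-k_j$. It connects $2k_j$ with $-2k_j$ only for $l=j$, where it produces $|B_j^-|^2B_j$ or $|B_j|^2B_j^-$. Thus every cubic term in the equation for one of $A_j,A_j^-,B_j,B_j^-$ is that same amplitude, times an imaginary constant, times $|B_l|^2$ or $|B_l^-|^2$.

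Finally, the equations for the components $\mathsf C$ are linear in these components. When all $B_l^-$ vanish, their cubic terms act as Fourier multipliers with imaginary symbols. This proves the invariance of $E$, and (iv).

\subsection*{Coefficients}

The coefficient of $A_j^2$ is $i\Gamma(2;1,1)=3i/4$. The coefficient of $\bar A_jB_j$ is the limit of
\[
\frac{2i}{\eps}\,\Gamma(\omega_{k_j};\omega_{2k_j},-\omega_{k_j})=\frac{i(1-\omega_{k_j}^2)}{2\eps\,\omega_{k_j}},
\]
which is $-i\alpha_j$.

The cubic coefficients come from $DQ\,h$ at $\eps=0$. Consider a mode of wavenumber $k$ and frequency $\nu\in\{1,2\}$, different from $B_l$. It interacts with $B_l$ and $\bar B_l$ through the intermediate wavenumbers $k+2k_l$, $k-2k_l$ and $0$. Its coefficient $\kappa$ is accordingly
\[
S(\nu,2,\omega_{|k+2k_l|})+S(\nu,-2,\omega_{|k-2k_l|})+S_0(\nu,\Omega_0),
\]
where
\[
S(\nu,\nu',\Omega)=\sum_{\substack{\lambda=\pm\Omega\\ \lambda\ne\nu+\nu'}}\frac{4\,\Gamma(\nu;\lambda,-\nu')\,\Gamma(\lambda;\nu,\nu')}{\nu+\nu'-\lambda},\qquad
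S_0(\nu,\Omega)=-\sum_{\lambda=\pm\Omega}\frac{4\,\Gamma(\nu;\lambda,\nu)\,\Gamma(\lambda;2,-2)}{\lambda}=\frac{3(1+\nu^2)}{2\nu\Omega^2}.
\]
For the mode $B_l$ itself, the product $B_l^2$ has only one ordering, and the wavenumber $0$ is counted once. Its coefficient is $\frac12S(2,2,\omega_{4k_l})+S_0(2,\Omega_0)$. From Eq.~\eqref{Gamma},
\begin{equation}
\begin{gathered}
S(1,2,\Omega)=\frac32-\frac{24}{9-\Omega^2},\qquad S(1,-2,1)=\frac32,\\
S(2,2,1)=-\frac{21}{20},\qquad S(2,-2,1)=\frac{15}{4},\qquad S(2,2,2)=-\frac{21}{16}.
\end{gathered}
\label{S}
\end{equation}
At $\eps=0$ the wavenumber $k_j+2k_l$ has frequency $\Omega_{jl}$. The wavenumbers $k_j-2k_l$, $2k_j+2k_l$ and, for $j\ne l$, $2k_j-2k_l$ have frequency $1$. This gives Eq.~\eqref{kerr}, and completes the proof of Lemma~\ref{lem:nf}. The last value in Eq.~\eqref{S} is used in Appendix C. \qed

\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
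\section*{Appendix B: Existence and stability of the traveling wave}

We prove Theorem~\ref{th:wave}. The damping $g$ may be much smaller than the remainder in Eq.~\eqref{nf}, so a direct perturbation argument fails. We use the reversibility in Lemma~\ref{lem:nf}(i) to show that the remainder changes growth rates only by $O(g\eps^{1/2})$. Write $G_\eps=G+r_\eps$, and let $k$ also denote the operator $-i\partial_\phi$. All estimates are uniform in $g\in[0,1]$ and $d\in[3,d_*]$.

\subsection*{Existence}

A wave $u=U(\phi+ct)$ with speed $c=1+\eps+\eps^2\sigma$ solves
\begin{equation}
i\eps^{-2}(\Lambda-ck)U+G_\eps(U,g)=0 .
\label{tw}
\end{equation}
Write $U=Ae^{i\phi}+Be^{2i\phi}+U^\perp$, with $U^\perp\in E^\perp$ and bounded $A,B,\sigma$. For $k\ne1,2$, the symbol of $\Lambda-ck$ has modulus at least a constant times $1+|k|$. The $E^\perp$ part of Eq.~\eqref{tw} is thus the fixed point problem $U^\perp=i\eps^2(\Lambda-ck)^{-1}G_\eps(U,g)^\perp$, whose right side is a contraction. Its solution lies in $H^2$, and is $O(\eps^2)$ in $\mathcal H$ together with its derivatives in $(A,B,\sigma,g)$. By uniqueness, $\cR U^\perp=U^\perp$ when $g=0$ and $A,B$ are real.

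The $E$ part of Eq.~\eqref{tw} now reads
\begin{equation}
(-g+i\kappa^A|B|^2-i\sigma)A-i\bar AB=O(\eps^{1/2}),\qquad
(-g-iq)B+\tfrac{3i}4A^2=O(\eps^{1/2}),
\label{red}
\end{equation}
where $q=2\sigma-d-\kappa^B|B|^2$, and the error bounds hold with derivatives. By Lemma~\ref{lem:nf}(i), the errors are purely imaginary when $g=0$ and $A,B$ are real.

Take $A>0$, put $y=\frac34A^2$, and write $B=p+ig\zeta$ with real $p$ and $\zeta$. The real parts of Eqs.~\eqref{red} then vanish identically at $g=0$. We may divide them by $g$, at the cost of one derivative in the error bounds. After also dividing the first equation by $A$, we get
\[
\zeta-1=0,\qquad\kappa^A|B|^2-p-\sigma=0,\qquad y-g^2\zeta-qp=0,\qquad q\zeta-p=0,
\]
up to errors $O(\eps^{1/2})$ in $C^2$.

Without the errors, the first three equations determine $\zeta$, $\sigma$ and $y$ in turn. The last becomes $N(g^2+p^2)-d-3p=0$. At the root $p$ given in the theorem, its derivative is $2Np-3\ge3$, because $d\ge3>N$. In particular $p\ge3/N>1$, and $y=g^2+p^2=x^2$. Call this solution $(U^0(g),\sigma^0(g))$.

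The implicit function theorem gives an exact solution $(U(g),\sigma(g))$. It differs from $(U^0,\sigma^0)$ by $O(\eps^{1/2})$ in $C^1([0,1])$, and $\cR U(0)=U(0)$. The formulas for $c$, $\hat a_1$ and $\hat a_2$ follow from Eq.~\eqref{change}.

\subsection*{Spectrum}

Fix $g\in(0,1]$ and the corresponding speed $c$. Let $\cD$ be the multiplier equal to $\eps^{-2}(\Lambda-ck)$ on $E^\perp$ and to $0$ on $E$. Let $\Pi_E$ be the projection onto $E$. For $0\le\eta\le g$ define
\[
\cL_\eta=i\cD+T(\eta),\qquad T(\eta)=D_uG_\eps(U(\eta),\eta)-i\sigma(\eta)k\,\Pi_E .
\]
Then $\cL_g$ is the linearization about the wave in the moving frame. The unbounded part $i\cD$ does not depend on $\eta$.

The bounded part $T$ differs by $O(\eps^{1/2})$, together with its $\eta$ derivative, from the operator $T^0$ built in the same way from $G$, $U^0$ and $\sigma^0$. By Lemma~\ref{lem:nf}(iv), $T^0(\eta)$ acts on $E^\perp$ as a multiplier with real part $-\eta$. By Eqs.~(\ref{polar}--\ref{jac}), its eigenvalues on the real four-dimensional space $E$ are
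\begin{equation}
0,\qquad-2\eta,\qquad-\eta\pm i\sqrt{x^2(2Np-3)-\eta^2},
\label{four}
\end{equation}
where $x$ and $p$ are evaluated at damping $\eta$. The square root exceeds $1$.

We complexify these real-linear operators. The operator $\cL_0$ anticommutes with $\cR$, so its spectrum is symmetric under $\lambda\mapsto-\bar\lambda$.

The skew-adjoint operator $i\cD$ has the eigenvalue $0$ with multiplicity four. Its other eigenvalues are $\pm i\eps^{-2}$ times the numbers
\[
2c+O(\eps^2)\quad(k=-1),\qquad4c+O(\eps^2)\quad(k=-2),\qquad\Omega_0\quad(k=0),\qquad(1-k)c-(c-1)\quad(|k|\ge3).
\]
If $\Omega_0=1$, the last formula covers $k=0$ as well. Otherwise $\Omega_0$ stays at a fixed distance from $c\mathbb Z$. Since $c-1=\eps+O(\eps^2)$, all nonzero eigenvalues of $i\cD$ are simple, and distinct eigenvalues are at least $1/(2\eps)$ apart.

Draw a circle of radius $1/(4\eps)$ around each eigenvalue of $i\cD$. On and outside these circles, a Neumann series shows that the resolvent of $\cL_\eta$ is $O(\eps)$. Its difference from the resolvent of $i\cD$, and its $\eta$ derivative, are $O(\eps^2)$. Integrating over the $n$th circle, we find that the spectral projections $P_n(\eta)$ of $\cL_\eta$ and $P_n$ of $i\cD$ satisfy
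\[
P_n(\eta)=P_n+O(\eps),\qquad\partial_\eta P_n(\eta)=O(\eps),
\]
uniformly in $n$.

Each circle not centered at $0$ contains one simple eigenvalue $\lambda_n(\eta)$. By the symmetry of the spectrum, $\operatorname{Re}\lambda_n(0)=0$. Moreover
\[
\operatorname{Re}\partial_\eta\lambda_n=\operatorname{Re}\operatorname{tr}\big(P_n(\eta)\,\partial_\eta T\big)=\operatorname{Re}\operatorname{tr}\big(P_n\,\partial_\eta T^0\big)+O(\eps^{1/2})=-1+O(\eps^{1/2}).
\]
Hence $\operatorname{Re}\lambda_n(g)=-g(1+O(\eps^{1/2}))$, uniformly in $n$.

For the circle centered at $0$, use $\Pi_E$ to identify the range of $P_0(\eta)$ with $E$. Since $\Pi_E\cD=0$, the restriction of $\cL_\eta$ is a real $4\times4$ matrix within $O(\eps^{1/2})$ of $T^0(\eta)|_E$, together with its $\eta$ derivative. The complex pair in Eq.~\eqref{four} remains simple. It is imaginary at $\eta=0$ by symmetry, so its real part at $\eta=g$ is again $-g(1+O(\eps^{1/2}))$.

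The trace of the matrix vanishes at $\eta=0$, and its derivative is $-4+O(\eps^{1/2})$. At $\eta=g$ the two remaining eigenvalues therefore add up to $-2g(1+O(\eps^{1/2}))$. One of them is exactly $0$, with eigenvector $\partial_\phi U$. Multiplying by $\eps^2$ gives the spectrum stated in the theorem.

\subsection*{Attraction}

Inside each circle not centered at $0$, the function $(\lambda-\cL_g)^{-1}-P_n(g)/(\lambda-\lambda_n(g))$ is holomorphic, and it is $O(\eps)$ by the maximum principle. Consequently, on the invariant complement of $\partial_\phi U$, the resolvent of $\cL_g$ is bounded on $\operatorname{Re}\lambda\ge0$. By the Gearhart--Pr\"uss theorem~\cite{Pru84}, a strongly continuous semigroup on a Hilbert space whose generator has this property decays exponentially.

The linearized flow along the wave is $e^{s\cL_g}$ followed by a translation. So the circle of translates is normally attracting, with tangential rate $0$. \qed

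\setcounter{equation}{0}
\renewcommand{\theequation}{C\arabic{equation}}
\section*{Appendix C: Persistence of attracting manifolds}

Normal attraction is defined for maps in the same way as for flows. We use the standard persistence theorem~\cite{HPS77,Rue89,BLZ08} in the following form.

\medskip
\noindent\textbf{(P)} \emph{Let $f$ be a $C^1$ map with uniformly continuous derivative, defined near a compact $C^1$ submanifold $W$ of a Hilbert space. Suppose that $f$ restricts to a diffeomorphism of $W$, and that $W$ is normally attracting. Then $W$ has a neighborhood $O$ such that every $\tilde f$ sufficiently $C^1$-close to $f$ has a normally attracting manifold $\tilde W=\tilde f(\tilde W)\subset O$, which attracts $O$ uniformly and exponentially. As $\tilde f\to f$, the manifold $\tilde W$ tends to $W$ in $C^1$, and its rates can be taken arbitrarily close to those of $W$.}
\medskip

If $\tilde f$ is the time-one map of a flow, then $\tilde W$ is invariant under that flow. Indeed, the image of $\tilde W$ after a short positive or negative time lies in $O$ and is mapped onto itself by $\tilde f$, so it is contained in $\tilde W$.

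We also use an elementary fact. If a linearized flow is block triangular, and its diagonal blocks obey bounds $Ce^{\lambda t}$, then it obeys such a bound with any larger exponent. This follows from variation of constants.

\begin{lemma}\label{lem:pers}
Let $g=1$. Suppose that Eqs.~\eqref{units} have a normally attracting manifold $W_0\subset\{x_j>0\ \forall j\}$ with tangential rate below $1/2$. Let $W\subset E$ be the set where $(x,\theta)\in W_0$, $y_j=x_j^2$ and $\psi\in\T^M$. For small $\eps$, Eq.~\eqref{nf} has a normally attracting manifold $W_\eps$ with tangential rate below $1/2$, and $W_\eps\to W$ in $C^1$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal G^s$ be the flow of $G$. The variables $y_j-x_j^2$ decay at rate $2$. By Lemma~\ref{lem:nf}(iv), the directions in $E^\perp$ decay at rate $1$. The phases $\psi$ do not enter the right side of any equation on $E$. Hence $W$ is normally attracting for $\mathcal G^s$, with tangential rate below $1/2$.

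Each $\vartheta\in\mathcal K$ is an isometry that preserves $W$ and commutes with $\mathcal G^s$. So $W$ is normally attracting for $\vartheta\circ\mathcal G^1$, with the same rates.

By Lemma~\ref{lem:nf}(ii), the function $\tilde u=e^{-i\eps^{-2}\Lambda s}u$ solves $\tilde u'=G(\tilde u,1)+O(\eps^{1/2})$, with the error measured in $C^1$. By Gronwall's inequality, the time-one map of Eq.~\eqref{nf} near $W$ is $\vartheta_\eps\circ\mathcal G^1+O(\eps^{1/2})$ in $C^1$, where $\vartheta_\eps=e^{i\eps^{-2}\Lambda}\in\mathcal K$.

Suppose that the conclusion failed along a sequence $\eps\to0$. By compactness of $\mathcal K$, a subsequence has $\vartheta_\eps\to\vartheta$. Applying (P) to $\vartheta\circ\mathcal G^1$ then gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Both $J_s=(J_0+J_1)/2$ and $J_c=(J_0-J_1)/2$ tend to $-3\pi^2\tau R_*$ as $\eps\to0$, so they are negative.

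Wavenumbers now add modulo $2$. There are two classes: $k=1$, of type Y with amplitude $A$, and $k=0$, of type B with amplitude $B$. Steps 1--3 of Appendix A apply unchanged, with $\mathcal H=E=\mathbb C^2$. They give Eqs.~\eqref{amp} with $M=\alpha=g=1$ and $d=3$. Only the frequencies of the intermediate modes are different. By Eq.~\eqref{S},
\[
\kappa^A=S(1,2,1)+S(1,-2,1)+S_0(1,2)=\tfrac34,\qquad
\kappa^B=\tfrac12S(2,2,2)+S_0(2,2)=\tfrac9{32}.
\]
Thus $N=39/32<d$, and the larger root of Eq.~\eqref{eq} has $2Np>3$. By Eq.~\eqref{jac}, this equilibrium is exponentially stable. Lemma~\ref{lem:pers} gives a normally attracting circle. The circle does not contain the SHS, which is the only equilibrium, so it is a periodic orbit.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{D\arabic{equation}}
\section*{Appendix D: Realization of vector fields}

We prove Theorem~\ref{th:univ} and Corollary~\ref{cor}. Throughout, $g=1$.

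\subsection*{Approximation of the vector field}

Let $\varpi$ be the nearest-point projection onto $\cM$. Near $\cM$, put $\tilde F(\xi)=F(\varpi(\xi))-L(\xi-\varpi(\xi))$. For large $L$, the manifold $\cM$ is normally attracting for $\tilde F$. Extend $\tilde F$ smoothly to a closed ball $\mathcal B\subset\mathbb R^n$ that contains $\cM$ in its interior.

The functions $\sqrt\ell$, with $\ell$ affine and positive on $\mathcal B$, span a dense subspace of $C^1(\mathcal B)$. The argument is that of Ref.~\cite{LLPS93}. For each $v\in\mathbb R^n$, the closed span contains every $t$ derivative of $\sqrt{1+t\,v\cdot\xi}$ at $t=0$. These derivatives are nonzero multiples of the powers $(v\cdot\xi)^m$, and such powers span the polynomials.

We can therefore choose $M>n$, positive affine functions $\ell_j$ and real numbers $C_{ij}$ such that the vector field
\begin{equation}
F^1_i(\xi)=-\tfrac34\xi_i^2+\sum_{j=n+1}^MC_{ij}\sqrt{\ell_j(\xi)},\qquad i=1,\dots,n,
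\end{equation}
is as close to $\tilde F$ in $C^1(\mathcal B)$ as we wish.

\subsection*{Realization by resonant pairs}

For small $\mu>0$, describe the first $n$ pairs in Eqs.~\eqref{units} by coordinates $(\xi_i,w_i)$:
\[
x_i^2=2+\mu\xi_i,\qquad q_i:=x_i\cos\theta_i=1+\tfrac14\mu^2w_i,\qquad p_i:=x_i\sin\theta_i>0 .
\]
For $j>n$ put $H_j=\frac12(x_j^2-2-\ell_j(\xi))$. Choose the inputs
\begin{equation}
I_i=\tfrac32x_i^2-\tfrac12\mu^2\sum_{j>n}C_{ij}H_j\quad(i\le n),\qquad
I_j=\tfrac32\big(x_j^2-\ell_j(\xi)\big)\quad(j>n).
\label{inputs}
\end{equation}
They are affine in $x_1^2,\dots,x_M^2$, so they have the form $\sum_lN_{jl}x_l^2-d_j$ for some real $N_{jl}$ and $d_j$.

Equations~\eqref{units} imply $(x_i^2)'=2x_i^2(q_i-1)$ and $q_i'=q_i(q_i-1)-p_i(I_i-3p_i)$. Also,
\[
p_i=\sqrt{x_i^2-q_i^2}=1+\tfrac12\mu\xi_i-\tfrac14\mu^2w_i-\tfrac18\mu^2\xi_i^2+O(\mu^3).
\]
Substituting, we obtain
\begin{equation}
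\xi_i'=\mu\big(1+\tfrac12\mu\xi_i\big)w_i,\qquad
w_i'=-2w_i-\tfrac32\xi_i^2+2\sum_{j>n}C_{ij}H_j+O(\mu).
\label{slow}
\end{equation}
Together with Eqs.~\eqref{units} for $j>n$, this is a slow--fast system that is smooth up to $\mu=0$, with slow variable $\xi$.

Let $\mu=0$ and fix $\xi$. Each pair $j>n$ is then a single pair with $N=3/2$ and $d=3\ell_j/2$, and Eq.~\eqref{eq} reads $(p-1)^2=\ell_j$. By Eq.~\eqref{jac}, the root $p=1+\sqrt{\ell_j}$ is exponentially stable. At this root $x_j^2=2+2\sqrt{\ell_j}+\ell_j$, so $H_j=\sqrt{\ell_j}$. The corresponding equilibrium of $w$ is $w=F^1(\xi)$. The Jacobian of the fast system is block triangular, and all its eigenvalues have negative real part, uniformly for $\xi\in\mathcal B$.

By Fenichel's theorem~\cite{Fen79}, such a graph of stable equilibria persists for small $\mu$ as a locally invariant graph over $\mathcal B$. The new graph is $O(\mu)$-close to the old one in $C^2$, and its normal directions contract at a rate independent of $\mu$. On it, $\xi'=\mu[F^1(\xi)+O(\mu)]$ in $C^1$.

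Now apply (P) to $\tilde F$, in the time $\mu s$. Inside the graph we obtain a normally attracting manifold $W_0$, with rates $O(\mu)$. It is then normally attracting for the whole of Eqs.~\eqref{units}, with tangential rate below $1/2$. The map $X=\varpi(\xi)$ is a $C^1$ diffeomorphism from $W_0$ onto $\cM$. If $F^1$ is close enough to $\tilde F$ and $\mu$ is small enough, then on $W_0$
\begin{equation}
|X-\xi|<\delta/2,\qquad\|\mu^{-1}X'-F(X)\|_{C^1}<\delta/2 .
\label{close}
\end{equation}
We now fix $\mu$. By (P), all these properties survive small changes of the matrix $N$.

\subsection*{Choice of the connectivity}

Perturb $N$ so that none of its entries is zero. For a balanced kernel take $\Omega_0=1$. For a purely inhibitory kernel take an irrational $\Omega_0$ with $\Omega_0^2>1+30(M^2+2M)$. By Eqs.~(\ref{kerr},\ref{N}), the matrix $N$ is produced by
\[
\Omega_{jl}^2=9+\frac{48}{\alpha^2k_l^2N_{jl}-6-6\Omega_0^{-2}+\kappa^B_{jl}} .
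\]
Fix $\alpha$ so large that all $\Omega_{jl}$ lie in $(2,4)$. Then perturb the $\Omega_{jl}$ slightly to make them nonresonant. This changes $N$ arbitrarily little.

The kernel has $M^2+2M$ nonzero coefficients with $K\ge1$. For small $\eps$, each of them satisfies $0<\omega_K^2-1<15$. So all $J_K\le0$, and with the second choice of $\Omega_0$ we have $|J_0|>2\sum_{K\ge1}|J_K|$, which makes $J$ negative everywhere.

Lemma~\ref{lem:pers} now provides $W_\eps$. The functions $X=\varpi(\xi)$ and $\psi$ are smooth functions of $u$ near $W$, and they are coordinates on $W$. They are therefore coordinates on $W_\eps$ for small $\eps$. The large term $i\eps^{-2}\Lambda u$ in Eq.~\eqref{nf} does not change any $|B_j|$, so $X'=DX\cdot(G+r_\eps)$. Since $W_\eps\to W$ and $r_\eps\to0$ in $C^1$, Eq.~\eqref{real} follows from Eq.~\eqref{close} and $s=\gamma t$. Finally, Eq.~\eqref{change} gives $\hat a_{2k_i}=\eps(B_i+o(1))$ on $W_\eps$, which proves Eq.~\eqref{read}. \qed

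\subsection*{Chaos}

To prove Corollary~\ref{cor}, let $F$ generate an Anosov flow on a closed three-manifold, for example the geodesic flow of a closed hyperbolic surface. For small $\delta$, the flow on $W_0$ is Anosov as well. Let $f$ be its time-one map.

On $W\cong W_0\times\T^M$, each map $\vartheta\circ\mathcal G^1$ has the form $(X,\psi)\mapsto(f(X),\psi+\chi(X))$, with $\chi$ of class $C^1$. Lift each unstable vector $v$ of $f$ to $\big(v,\sum_{m\ge1}d\chi(Df^{-m}v)\big)$. This defines a continuous invariant line field, which is expanded exponentially. The stable direction, the flow direction and the tangent space of $\T^M$ span an invariant complement, on which the growth is at most polynomial.

Hence some iterate strictly preserves and expands a narrow cone field around the line field. This property is $C^1$-open. It therefore holds on $W_\eps$ for small $\eps$, and on the continuation of $W_\eps$ to nearby parameters. It gives every orbit a positive Lyapunov exponent.

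Short curves tangent to the cones are nearly straight. So there are $\ell>0$ and $m_0$ such that the $m_0$th image of any such curve of length $\ell$ contains two such curves of length $\ell$, at distance at least $\ell/2$ from each other. Repeating this $m$ times produces $2^m$ orbits that are $\ell/2$-separated within $mm_0$ iterates. Thus the topological entropy is positive. \qed

\end{document}
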